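# Estimating the law of the whole promotion history absent discrimination under proportional hazards selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Damages for discrimination in promotion depend on how a fair employer would have filled its openings. Candidates compete, so the answer involves the careers of all $n$ of them, yet only $m$ careers unaffected by the discrimination may be available. Suppose that careers are independent draws from an unspecified law, and that openings are filled by a known proportional hazards rule in which a career changes the hazard by a factor of at most $B$. Openings may respond to earlier promotions. We estimate the law $P$ of the entire promotion history by rerunning the department on careers resampled in $r$ blocks. For every event $A$ of positive probability, the estimate $\widehat P_r$ satisfies
$$E\big[\{P(A)/\widehat P_r(A)\}^{1/r}\big]\le \{1-B\lceil n/r\rceil/(m+1)\}^{-1}$$
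whenever $B\lceil n/r\rceil<m+1$, at any pool size and horizon. The threshold $Bn=rm$ is sharp over all estimators. The proof rests on an exact inequality for the Bayesian bootstrap, derived from Saint-Raymond's bound on volume products. With $r=n$, the Kullback–Leibler risk is at most $nB/(m+1)$, and under a fixed schedule the average error in individual state probabilities is at most $4\sqrt{B/(m+1)}$ in expectation. Both rates are minimax for $2\le B\le\min(m,n/3)$. Under conditions on follow-up, scarcity of openings and sample size, contiguity and the root-$n$ rate persist when the careers and coefficients come from a single discriminatory record.

## 1. Introduction

A court that has found discrimination in promotion must decide what would have happened without it. In *Alexander v. Milwaukee* (474 F.3d 437, 7th Cir. 2007), police lieutenants had been passed over for captain. The appellate court required their awards to reflect the chances they had lost, because the eligible officers outnumbered the openings. Each such chance is a feature of a long hypothetical history. A different choice at one opening changes the pool at the next, and every retirement removes a competitor.

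Pan and Gastwirth (2013a, 2013b) estimated the time each plaintiff would have spent as a lieutenant, as a captain and in retirement. In the first of these papers they fit Cox (1972) models for promotion and retirement, and then set the group indicator to zero while keeping the fitted baselines. A plaintiff thus receives the chances that the favored group actually enjoyed. Those chances cannot be given to everyone. In *Alexander*, 20 of the 34 favored lieutenants were promoted, against 21 of the other 112. Promoting all 146 at the first rate would take about 86 captaincies, and 41 were filled.

We keep their standard of comparison, the careers of the group that suffered no discrimination, and ask for the law of the history in which everyone competes fairly. The counts above show the difficulty. A department of $n$ interacting people must be described from $m<n$ reference careers.

Limits on supply have been studied in causal inference. Sarvet et al. (2020) rescale treatment probabilities so that a supply constraint holds on average among independent subjects. Munro (2025) obtains efficient inference for a static market with finitely many cutoffs, under regularity conditions on its continuum limit. Lee et al. (2026) treat priority queues with a fixed number of allocation periods. The targets in these papers are averages. Resampling is also used to drive simulations [Barton and Schruben (1993)], including simulations of waiting lists [Zilberstein et al. (2026)]. The closest information bound known to us is that of Blanc (2023). It controls the mutual information between a sample and the answers to adaptive queries, each put to a fresh subsample. Here a candidate keeps one career through many decisions, and the simulated law is compared with the population law.

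This paper shows that a fixed fraction of the careers gives a one-sided multiplicative guarantee for each event in the history, however rare. The assumptions are independent careers with a common law and a known proportional hazards rule with bounded career effects. No large-pool approximation or mixing condition is used, and the career law needs no smoothness. We find the exact threshold for this guarantee, and the minimax rates for the whole history and for individual restricted mean tenures under a fixed schedule.

The main tool is Theorem 1, a finite-sample frequentist inequality for the Bayesian bootstrap of Rubin (1981). It applies to any product of means of bounded nonnegative functions. For one mean it is the exchangeability argument behind Laplace's add-one rule [see Mourtada and Gaïffas (2022)]. Reserving one Dirichlet weight for an unseen extreme value goes back to Dempster (1966) and Gaffke (2005). The inequality for products appears to be new. Its proof uses a theorem of Saint-Raymond (1981), which Bollobás, Brightwell and Sidorenko (1999) applied in a similar spirit to counting linear extensions.

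Section 2 describes the model and the estimators. Their finite-sample properties are stated in Section 3 and their optimality in Section 4. Section 5 treats censored careers and estimated coefficients. Section 6 discusses the scope of the results, and the Appendix contains the proofs.

## 2. Proposed estimators

We use the ranks of the motivating case. There are $n$ candidates and a compensation period $[0,\tau]$. Whatever is known about a candidate in advance, such as assignment, prior service and pension eligibility, is treated as fixed. The rest is the *career* $U_i$, a random element of an arbitrary measurable space $\mathcal X$.

Two known measurable maps read a career. The time from entry to retirement is $S_i(U_i)\in[0,\infty]$. After time $s$ in rank, covariates that depend on the career, such as performance ratings, multiply the promotion hazard by $v_i(U_i,s)$. These covariates and the retirement date may be dependent in any way.

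Decisions are made at dates $0=t_1\le\cdots\le t_K\le\tau$. The calendar may be arbitrarily fine. At decision $l$, the *schedule* specifies which candidates enter and gives numbers $c_{0l},c_{1l},\ldots,c_{nl}\ge0$. Write $e_i$ for the entry date of candidate $i$. The candidate is *waiting* at time $t$ if not yet promoted and $e_i\le t<e_i+S_i(U_i)$. Put
$$w_{il}=c_{il}\,v_i(U_i,t_l-e_i)$$
if $i$ is waiting at decision $l$, and $w_{il}=0$ otherwise. Given the careers and the earlier decisions, at most one candidate is promoted, and
$$\Pr(i\text{ is promoted at decision }l)=\frac{w_{il}}{c_{0l}+\sum_{j=1}^n w_{jl}},\qquad 0/0=0. \tag{1}$$

This is the selection probability in Cox's partial likelihood. The factor $c_{il}$ carries the known covariates, including seniority, with the group effect removed. Usually $c_{0l}=0$, and a positive value allows an outside appointment. At a date with no opening, all $c_{il}$ vanish.

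The *history* $H$ consists of the outcomes of the $K$ decisions and the set of candidates waiting at $\tau$. If the schedule responds to retirements, $H$ also includes all retirement dates up to $\tau$. Let $P$ be the law of $H$ when careers are independent with law $Q$. Let $p_i^a(t)$, for $a\in\{\mathrm{lt},\mathrm{cap},\mathrm{rt}\}$, be the probabilities that candidate $i$ is waiting, serving as captain or retired at time $t$. The restricted mean tenures are
$$\mu_i^a=\int_0^\tau p_i^a(t)\,dt .$$

The data are reference careers $X_1,\ldots,X_m$. Suppose $1\le v_i\le B$. We adjoin a few *placeholder* careers to $\mathcal X$, all with $v_i\equiv1$, and put a measure $\nu$ on them.

* If the schedule does not respond to retirements, let $\nu=B\delta_{\rm stay}+\delta_{\rm leave}$, where $S_i(\mathrm{stay})=\infty$ and $S_i(\mathrm{leave})=0$.
* If it does, suppose each $S_i$ takes values in a known list of length $L$. Let $\nu=B\sum_{d=1}^L\delta_{o_d}$, where $S_i(o_d)$ is the $d$th value on the list.

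Write $1+b$ for the total mass of $\nu$. Thus $b=B$ in the first case and $b=BL-1$ in the second.

Fix $1\le r\le n$. Before seeing the data, divide the candidates into $r$ blocks of at most $k=\lceil n/r\rceil$ members. The *replay* has three steps.

1. Independently for each block, draw $D=(D_0,\ldots,D_m)$ from the unit simplex with density proportional to $(1+bD_0)^q$, where $q$ is the size of the block.
2. Given $D$, draw the careers in that block independently from
$$\frac{D_0\nu+\sum_{j=1}^mD_j\delta_{X_j}}{1+bD_0}.$$
3. Run the whole department by rule (1).

The estimator $\widehat P_r$ is the law of the resulting history given the data. It can be evaluated by Monte Carlo. Every run respects the number of openings.

For $r=n$, the careers are independent draws from
$$\widehat Q=\frac{\nu+\sum_{j=1}^m\delta_{X_j}}{m+1+b}.$$
We call this the *simple replay*, and denote its state probabilities and restricted means by $\widehat p_i^a(t)$ and $\widehat\mu_i^a$.

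## 3. Finite-sample properties

We use the following conditions.

(a) $X_1,\ldots,X_m$ are independent with law $Q$, and $m\ge1$.

(b) Fair decisions follow (1). The schedule and the maps $S_i,v_i$ are known, and $1\le v_i\le B$.

(c) The schedule at each date is a function of the outcomes of earlier decisions.

(c′) The schedule at each date is a function of earlier outcomes and retirements, and each $S_i$ takes at most $L$ known values.

(d) The schedule is fixed in advance.

Condition (a) makes the reference group the standard for everyone. Condition (b) bounds only the part of the hazard ratio that depends on the unknown career. If all promotion covariates are known in advance, as in Pan and Gastwirth (2013a), then $B=1$. Condition (c′) covers a fixed number of captaincies that reopen on retirement. Condition (d) is a special case of (c).

Write $Qf=\int f\,dQ$. Let $E_D$ denote expectation over $D$ *uniform* on the unit simplex.

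**Theorem 1.** *Assume (a). Let $f_1,\ldots,f_k$ be measurable functions with $0\le f_i\le a_i<\infty$ and $Qf_i>0$. Then*
$$E\left[\frac{\prod_{i=1}^k Qf_i}{E_D\prod_{i=1}^k\big\{D_0a_i+\sum_{j=1}^mD_jf_i(X_j)\big\}}\right]\le1. \tag{2}$$

No relation between $k$ and $m$ is needed, and equality holds when $f_i\equiv a_i$ for all $i$. The randomness of the weights matters. Suppose they are replaced by their means and all $f_i$ equal one nondegenerate indicator. Then binomial large deviations make the left side grow exponentially when $k$ is proportional to $m$.

Define $\Gamma_k=E_D(1+bD_0)^k$. Since $E_DD_0^j=j!/\{(m+1)\cdots(m+j)\}$, the binomial expansion gives
$$\Gamma_1=1+\frac b{m+1},\qquad \Gamma_k\le\Big(1-\frac{bk}{m+1}\Big)^{-1}\quad\text{if }bk<m+1. \tag{3}$$

**Theorem 2.** *Assume (a), (b), and either (c) or (c′). For every fixed nonnegative function $\Phi$ of the history with $P\Phi>0$,*
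$$E\Big[\big(P\Phi/\widehat P_r\Phi\big)^{1/r}\Big]\le\Gamma_k. \tag{4}$$
*Consequently:*

(i) *With probability at least $1-\alpha$, $P\Phi\le(\Gamma_k/\alpha)^r\,\widehat P_r\Phi$.*

(ii) *Let $\mathcal C$ be a set of histories chosen from the data with $\widehat P_r(\mathcal C)\ge1-\delta$. An independent history $H\sim P$ satisfies $\Pr(H\notin\mathcal C)\le(\Gamma_k^r\delta)^{1/(r+1)}$.*

(iii) *$E\,\mathrm{KL}(P\|\widehat P_r)\le r\log\Gamma_k$. For the simple replay, this is at most $nb/(m+1)$.*

If $m\ge2b>0$, the choice $r=\lceil n/\lfloor(m+1)/(2b)\rfloor\rceil$ gives $\Gamma_k\le2$ and $r\le1+4bn/m$. Hence, when $b$ is fixed and $m$ is a fixed fraction of $n$, none of these bounds deteriorates with the size of the department or the length of the period. Part (i) applies to one plaintiff's promotion by a given date, and equally to a single complete history. Part (ii) gives finite-sample prediction sets.

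Under a fixed schedule we also obtain two-sided accuracy for the quantities that enter the awards.

**Theorem 3.** *Assume (a), (b) and (d). For a state $a$ and a time $t\le\tau$, let $\mathcal E$ be either*
$$\frac1n\sum_{i=1}^n|\widehat p_i^a(t)-p_i^a(t)|\qquad\text{or}\qquad\frac1{n\tau}\sum_{i=1}^n|\widehat\mu_i^a-\mu_i^a|.$$
*Then $E\mathcal E\le4\sqrt{B/(m+1)}$. With probability at least $1-\alpha$,*
$$\mathcal E\le4\sqrt{\frac B{m+1}}+3\sqrt{\frac{\log(1/\alpha)}{2m}}.$$

The errors enter in absolute value, so an overpayment to one person cannot offset an underpayment to another. The bound does not involve $n$ or $K$.

## 4. Optimality

A *department* means a career space, maps $S_i,v_i$ and a schedule satisfying (b) and (d). Define the minimax value
$$\mathcal M_r=\sup_{\text{departments}}\ \inf_{\widetilde P}\ \sup_{Q}\ \max_{h:P(h)>0}E\Big[\big\{P(h)/\widetilde P(h)\big\}^{1/r}\Big].$$
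The infimum is over all probability laws on histories computed from $m$ independent reference careers. Here $b=B$.

**Theorem 4.**

(i) *For $B\ge1$,*
$$\max_{0\le\varepsilon\le1}(1-\varepsilon)^m(1+B\varepsilon)^{n/r}\le\mathcal M_r\le\Gamma_k. \tag{5}$$
*If $r$ divides $n$, the two bounds differ by a factor of at most $1+Bk$.*

*Fix $B$ and $r$, and let $m\to\infty$ with $Bn/(rm)\to\lambda$. If $\lambda<1$, then $\limsup\mathcal M_r\le(1-\lambda)^{-1}$. If $\lambda>1$, then $\mathcal M_r$ grows exponentially in $m$.*

(ii) *There is a universal constant $c>0$ with the following property. Whenever $2\le B\le\min(m,n/3)$, there is a department in which all estimators satisfy*
$$\sup_QE\,\mathrm{KL}(P\|\widetilde P)\ge c\,\frac{nB}m,\qquad
\sup_QE\,\frac1n\sum_{i=1}^n|\widetilde p_i-p_i^{\rm cap}(\tau)|\ge c\sqrt{\frac Bm}.$$
*The second bound also holds for estimating $\mu_i^{\rm cap}/\tau$.*

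Part (i) shows that the restriction $bk<m+1$ in (3) reflects a true threshold. Part (ii) shows that some bound on career effects is necessary. When $B$ is of the order of $m$ and $n\ge3B$, individual lost chances cannot be estimated uniformly consistently.

## 5. Application to a discriminatory record

In practice the coefficients of the promotion rule are estimated. Moreover, a promotion may end the recording of the covariates a reference employee would have had as a lieutenant. This censoring is dependent across employees, because they compete. We remove it by a randomized form of inverse probability of censoring weighting [Robins and Rotnitzky (1992)].

Let $\beta$ be the coefficient vector, with true value $\beta_0$. Let $w^\circ_{jl}(\beta)$ and $c^\circ_{0l}$ be the weights in the actual department, including the group effect. Number the $m_0$ reference employees first. If no employee numbered below $j$ is promoted at decision $l$, put
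$$\pi_{jl}(\beta)=\frac{w^\circ_{jl}(\beta)}{c^\circ_{0l}+\sum_{j'\ge j}w^\circ_{j'l}(\beta)}.$$
Otherwise put $\pi_{jl}(\beta)=0$. Let $G_j(\beta)=\prod_l\{1-\pi_{jl}(\beta)\}$. We add three conditions.

(e) The reference careers are independent with law $Q$, and the career of a reference employee who is never promoted is recorded in full. Given these careers and the record so far, each actual decision follows (1) with weights $w^\circ_{jl}(\beta_0)$ and $c^\circ_{0l}$. For every $\beta$, the weights can be computed from that record.

(f) For a known $\kappa>0$, $G_j(\beta_0)\ge2\kappa$ almost surely for all $j\le m_0$.

(g) As $n\to\infty$, the constants $B,L,\kappa$ are fixed and $m_0\asymp n$. An estimator computed from the record satisfies $\widehat\beta-\beta_0=O_P(n^{-1/2})$. Replacing $\beta_0$ by $\beta$ multiplies each candidate's weight by a factor within $\exp(\pm C|\beta-\beta_0|)$, for a fixed $C$, and changes nothing else. This holds in both the actual and the fair department, placeholders included.

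Condition (e) allows the discrimination to affect the careers of its victims arbitrarily.

Condition (f) says that openings are scarce, and it does not require large pools. Suppose the actual weights of waiting employees differ by a factor of at most $B^\circ$. Suppose also that each reference employee waits through at most $\gamma N$ openings, each with at least $N$ nonreference competitors. Then $G_j(\beta_0)\ge e^{-\gamma B^\circ}$ for any $N\ge1$.

The weight bound in (g) holds for Cox weights with bounded covariates. The rate required of $\widehat\beta$ is the usual one for partial likelihood when the information is of order $n$.

Retain each never-promoted reference employee independently with probability $\min\{1,\kappa/G_j(\widehat\beta)\}$. Apply the simple replay to the retained careers, using the fair rule at $\widehat\beta$. Call the resulting law $\widehat P$.

**Theorem 5.**

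(i) *Assume (e) and (f), and use $\beta_0$ in place of $\widehat\beta$. The number of retained careers is binomial with parameters $m_0$ and $\kappa$. Given this number, the retained careers are independent with law $Q$.*

(ii) *Assume (b) at $\beta_0$, either (c) or (c′), and (e)–(g). For any sets $\mathcal A_n$ of histories, which may depend on the data,*
$$\widehat P(\mathcal A_n)\to0\ \text{in probability}\quad\Longrightarrow\quad P(\mathcal A_n)\to0\ \text{in probability}.$$
*If (d) also holds, both average errors in Theorem 3 are $O_P(n^{-1/2})$.*

By part (i), the finite-sample results carry over exactly when the coefficients are known. With estimated coefficients, the true law of the fair history is contiguous to the replayed law. The horizon, pool sizes and schedule may vary with $n$, subject to the stated conditions.

## 6. Discussion

The replay gives lost chances and restricted mean tenures that are consistent with the supply of openings. Under the conditions above, its guarantee extends to joint questions, such as how many plaintiffs would have been promoted and in what order.

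The results have limits. As in Pan and Gastwirth (2013a), promotion does not change the retirement date. A latent trait may link retirement to the recorded covariates, but an unrecorded trait acting directly on promotion is not covered. Bound (4) is one-sided, and we prove it only for known coefficients. Theorem 3 needs a fixed schedule, and we have not shown that the factor $L$ under (c′) is necessary.

The constants are worst-case and will be conservative in a small department. We have not reanalyzed *Alexander*. Only three reference officers retired during its observation period, so that record lacks the complete careers required by (e).

The proof of Theorem 2 uses only two features of the model. The probability of a history is a mixture of products over individuals, and one measure $\nu$ dominates all the factors. The mass of $\nu$ plays the part of the Shtarkov (1987) sum in universal coding. The theorem therefore holds for any simulation with these features. One example is a transplant list run by a weighted lottery of the form (1), with death in place of retirement.

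## Appendix: Proofs of the theorems

### A.1. Proof of Theorem 1

A *convex corner* is a compact convex set $\mathcal K\subset\mathbb R_+^N$ with nonempty interior such that $0\le z'\le z\in\mathcal K$ implies $z'\in\mathcal K$. Put
$$\mathcal K^*=\{z\in\mathbb R_+^N:\langle z,z'\rangle\le1\text{ for all }z'\in\mathcal K\}.$$
The theorem of Saint-Raymond (1981), for which Meyer (1986) gives a short proof, states that
$$\operatorname{vol}(\mathcal K)\operatorname{vol}(\mathcal K^*)\ge1/N!. \tag{6}$$
This is Mahler's inequality for bodies symmetric in every coordinate hyperplane, restricted to one orthant.

By scaling, take $a_i=1$. Write $g_{ij}=f_i(X_j)\in[0,1]$ and $\Delta_k=\{u\in\mathbb R_+^k:\sum_iu_i\le1\}$. Let $Z$ be the denominator in (2). Consider the convex corner
$$\mathcal K=\Big\{(u,z)\in\mathbb R_+^k\times\mathbb R_+^m:\ u\in\Delta_k,\ \ z_j\le1-\sum_iu_ig_{ij}\text{ for all }j\Big\}.$$
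It contains the point with $u=0$ and $z=(1,\ldots,1)$. For each $i$, it also contains the point with $u$ equal to the $i$th unit vector and $z_j=1-g_{ij}$. Hence every $(x,y)\in\mathcal K^*$ satisfies
$$\sum_jy_j\le1,\qquad x_i\le\Big(1-\sum_jy_j\Big)+\sum_jy_jg_{ij}\quad(1\le i\le k).$$
Integrating over $x$ and then over $y\in\Delta_m$ gives $\operatorname{vol}(\mathcal K^*)\le Z/m!$. By (6),
$$\frac1Z\le\frac{(m+k)!}{m!}\operatorname{vol}(\mathcal K)=\frac{(m+k)!}{m!}\int_{\Delta_k}\prod_{j=1}^m\Big\{1-\sum_iu_if_i(X_j)\Big\}\,du .$$

The factors in the last product are independent. Taking expectations,
$$E\frac1Z\le\frac{(m+k)!}{m!}\int_{\Delta_k}\Big(1-\sum_iu_i\,Qf_i\Big)^m du .$$
The substitution $u_i'=u_i\,Qf_i$ maps $\Delta_k$ into itself, because $Qf_i\le1$. Also,
$$\int_{\Delta_k}\Big(1-\sum_iu'_i\Big)^m du'=\frac{m!}{(m+k)!}.$$
Therefore $E(1/Z)\le1/\prod_iQf_i$. ∎

### A.2. Proof of Theorem 2

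The following lemma separates the candidates. The exponential integral it uses is a standard device for selection models [Caron and Doucet (2012)].

**Lemma 1.** *For each history $h$ there are a measure $\sigma_h$ on $[0,\infty]^K$ and nonnegative functions $f_i=f_i(\,\cdot\,;h,s)$ such that, for all careers including placeholders,*
$$\Pr(H=h\mid U_1=x_1,\ldots,U_n=x_n)=\int\prod_{i=1}^nf_i(x_i;h,s)\,\sigma_h(ds). \tag{7}$$
*Moreover, $f_i(x)\le\nu f_i<\infty$ for all $x\in\mathcal X$.*

*Proof.* Let $i_l$ be the candidate promoted at decision $l$ in $h$, with $i_l=0$ if there is none. The history determines the entry dates, the numbers $c_{il}$ and who has already been promoted. Given $h$, the weight $w_{il}$ is therefore a function $w_{il}(x)$ of the career of $i$ alone.

Let $\chi_i(x)$ indicate that $x$ agrees with the retirement information about $i$ in $h$. Under (c), this information is only whether an entered, unpromoted candidate is waiting at $\tau$. With the convention $\infty\cdot0=0$, define
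$$f_i(x;h,s)=\chi_i(x)\,\exp\Big\{-\sum_ls_lw_{il}(x)\Big\}\prod_{l:\,i_l=i}w_{il}(x).$$
Let $\sigma_h$ be a product measure. Its $l$th factor is $e^{-c_{0l}s_l}ds_l$ if $i_l\ne0$. If $i_l=0$, it is the exponential law with rate $c_{0l}$, read as a unit mass at $\infty$ when $c_{0l}=0$. Integrating over $s_l$ gives the probability that (1) assigns to the outcome $i_l$. This proves (7).

Under (c), there are three cases for the domination.

* Suppose $i$ is promoted in $h$ and $f_i(x)>0$. Then $x$ has not retired by the promotion date, so $w_{il}(\mathrm{stay})\le w_{il}(x)\le Bw_{il}(\mathrm{stay})$ for every $l$. Hence $f_i(x)\le Bf_i(\mathrm{stay})$.
* If $i$ is waiting at $\tau$, the same comparison gives $f_i(x)\le f_i(\mathrm{stay})$.
* Otherwise $i$ retired unpromoted or never entered, and $f_i(x)\le1=f_i(\mathrm{leave})$.

Under (c′), choose $o_d$ with $S_i(o_d)=S_i(x)$. Then $\chi_i(o_d)=\chi_i(x)$ and $w_{il}(o_d)\le w_{il}(x)\le Bw_{il}(o_d)$, so $f_i(x)\le Bf_i(o_d)$. ∎

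In the replay, a block $I$ of size $q$ has resampled careers $U_i^*$ with
$$E\Big[\prod_{i\in I}f_i(U_i^*)\,\Big|\,X_1,\ldots,X_m\Big]=\frac1{\Gamma_q}E_D\prod_{i\in I}\Big\{D_0\,\nu f_i+\sum_jD_jf_i(X_j)\Big\}. \tag{8}$$
Define a probability measure on pairs $(h,s)$ by
$$\rho(h,ds)=\frac{\Phi(h)\prod_iQf_i}{P\Phi}\,\sigma_h(ds).$$
It does not depend on the data, and all $Qf_i$ are positive $\rho$-almost everywhere. Let $R_I(h,s)$ be the ratio in (2) for the functions $f_i$, $i\in I$, with $a_i=\nu f_i$. By (7), (8) and $\Gamma_q\le\Gamma_k$,
$$\frac{\widehat P_r\Phi}{P\Phi}\ge\Gamma_k^{-r}\int\prod_IR_I^{-1}\,d\rho .$$
The function $z\mapsto z^{-1/r}$ is convex and decreasing. Jensen's inequality, followed by Hölder's inequality and Theorem 1, gives
$$E\Big(\frac{P\Phi}{\widehat P_r\Phi}\Big)^{1/r}\le\Gamma_k\int E\prod_IR_I^{1/r}\,d\rho\le\Gamma_k\int\prod_I(ER_I)^{1/r}\,d\rho\le\Gamma_k .$$
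This is (4). Part (i) follows from Markov's inequality.

Let $H\sim P$ be independent of the data, and put $\Lambda=P(H)/\widehat P_r(H)$. Applying (4) to each single history gives $E\Lambda^{1/r}\le\Gamma_k$. Jensen's inequality then gives $E\log\Lambda\le r\log\Gamma_k$, which together with (3) proves (iii).

Finally, $E[1\{H\notin\mathcal C\}/\Lambda]\le\delta$. By Hölder's inequality,
$$\Pr(H\notin\mathcal C)\le\big(E[1\{H\notin\mathcal C\}/\Lambda]\big)^{1/(r+1)}\big(E\Lambda^{1/r}\big)^{r/(r+1)},$$
which proves (ii). ∎

### A.3. Proof of Theorem 3

**Lemma 2.** *Consider rule (1) with a fixed schedule and independent careers having any law. For signs $\epsilon_i\in\{-1,1\}$, let $F=\sum_i\epsilon_i1\{i\text{ is waiting at }t\}$. Changing one career changes $E(F\mid U_1,\ldots,U_n)$ by at most 2. Moreover,*
$$Ee^{\theta(F-EF)}\le e^{3n\theta^2/2}\qquad(|\theta|\le1/2).$$

*Proof.* Fix the careers. Realize each decision as a race of independent exponential clocks, with the candidates' weights as rates and one further clock of rate $c_{0l}$.

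Run two copies with the same clocks, from unpromoted sets $A'\subset A$ with $|A\setminus A'|\le1$. If the extra candidate does not win in $A$, both copies have the same outcome. If the extra candidate wins, $A$ becomes $A'$, while $A'$ loses at most one member. The relation between the two sets therefore persists, and the two values of $F$ differ by at most 1. This is the displacement argument familiar from greedy matching [Karp, Vazirani and Vazirani (1990)].

Let $A_l$ be the unpromoted set after decision $l$. Let $V_l(A)$ be the conditional mean of $F$ when the process continues from $A$ after decision $l$. We have shown that
$$|V_l(A)-V_l(A\setminus\{i\})|\le1.$$
Since $V_0(\{1,\ldots,n\}\setminus\{i\})$ does not depend on the career of $i$, the first assertion follows.

Let $I_l$ indicate a promotion at decision $l$, and put $\xi_l=V_l(A_l)-V_l(A_{l-1})$. Then $|\xi_l|\le I_l$. The increments of the martingale $V_l(A_l)$ are $\xi_l-E_{l-1}\xi_l$, where $E_{l-1}$ conditions on the careers and earlier decisions. Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$,
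$$E_{l-1}\exp\{\theta(\xi_l-E_{l-1}\xi_l)-\theta^2I_l\}\le e^{-\theta E_{l-1}\xi_l}(1+\theta E_{l-1}\xi_l)\le1 .$$
Because $\sum_lI_l\le n$, the centered moment generating function of $F$ given the careers is at most $e^{n\theta^2}$.

The conditional mean of $F$ is a function of $n$ independent careers with differences at most 2. Its centered moment generating function is therefore at most $e^{n\theta^2/2}$ [McDiarmid (1989)]. Multiplying the two bounds completes the proof. ∎

We pass from entropy to means as in Bobkov and Götze (1999). Take the horizon to be $t$, so that $F$ is a function of the history. Let $P'$ be a law to which Lemma 2 applies. The variational inequality
$$Pg\le\mathrm{KL}(P\|P')+\log P'e^g,$$
with $g=\theta(F-P'F)$ and the best choice of signs, gives
$$\sum_i|P(i\text{ waits at }t)-P'(i\text{ waits at }t)|\le\frac{\mathrm{KL}(P\|P')}\theta+\frac{3n\theta}2,\qquad0<\theta\le\tfrac12. \tag{9}$$

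Put $\zeta=\sqrt{B/(m+1)}$. If $\zeta\le1/2$, apply (9) conditionally on the data, with $P'=\widehat P_n$ and $\theta=\zeta$. By Theorem 2(iii), the expected average error for the state lt is at most $5\zeta/2$. For $\zeta>1/2$ this bound is trivial.

The retirement probability of an entered candidate is the $Q$-probability of a fixed set of careers. Hence
$$E|\widehat p_i^{\rm rt}(t)-p_i^{\rm rt}(t)|\le\frac{\sqrt m/2+B}{m+1+B}\le\zeta .$$
The three state probabilities sum to $1\{e_i\le t\}$ under both laws, so the bound for the state cap is $7\zeta/2$. Integrating over $t$ gives the bounds for restricted means.

Changing one reference career changes $\widehat Q$ by at most $1/m$ in total variation. The two replays can then be coupled so that at most $n/m$ careers differ on average. By Lemma 2, $\mathcal E$ changes by at most $2/m$ for lt. It changes by at most $1/m$ for rt, and hence by at most $3/m$ for cap. McDiarmid's inequality gives $\Pr(\mathcal E>E\mathcal E+z)\le e^{-2mz^2/9}$. ∎

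### A.4. Proof of Theorem 4

**Part (i).** The upper bound in (5) is Theorem 2.

For the lower bound, let all candidates enter at time 0. Give each candidate $N$ openings at distinct dates. At these dates that candidate has $c_{il}=\eta$, all other candidates have factor zero, and $c_{0l}=1$.

Take $\mathcal X=\{*,0,1,\ldots,N\}^n$, and let candidate $i$ read coordinate $i$ of the career. The value $0$ means immediate retirement, and all other values mean no retirement. The value $d\ge1$ gives $v_i=B$ at the candidate's $d$th opening. In every other case $v_i=1$.

A vector $y\in\{0,\ldots,N\}^n$ is a career. It also describes a history, in which candidate $i$ retires unpromoted if $y_i=0$ and is otherwise promoted at opening $y_i$. A candidate whose coordinate is $d$ has outcome $d$ with probability $q_d$, where
$$q_0=1,\qquad q_d=(1+\eta)^{-(d-1)}\frac{B\eta}{1+B\eta}\quad(d\ge1).$$
A candidate whose coordinate is $*$ has outcome $d\ge1$ with probability at least $q_d/B$. Put
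$$T=\sum_{d=0}^Nq_d,\qquad \varpi(y)=T^{-n}\prod_iq_{y_i},$$
so that $\varpi$ is a probability law. Define
$$Q_0=\frac{B\delta_{(*,\ldots,*)}+\delta_{(0,\ldots,0)}}{B+1},\qquad Q_y=(1-\varepsilon)Q_0+\varepsilon\delta_y .$$
The candidates' outcomes are independent, so under $Q_y$,
$$P(y)\ge\prod_iq_{y_i}\Big(\frac{1-\varepsilon}{B+1}+\varepsilon\Big)=\varpi(y)\Big\{\frac{T(1+B\varepsilon)}{B+1}\Big\}^n .$$

Also $Q_y^{\otimes m}\ge(1-\varepsilon)^mQ_0^{\otimes m}$. Averaging the risk at $(Q_y,y)$ over $y\sim\varpi$, we find that the maximal risk of any $\widetilde P$ is at least
$$(1-\varepsilon)^m\Big\{\frac{T(1+B\varepsilon)}{B+1}\Big\}^{n/r}E_{Q_0}\sum_y\varpi(y)\Big\{\frac{\varpi(y)}{\widetilde P(y)}\Big\}^{1/r}.$$
The last sum is at least 1, by Jensen's inequality and $\sum_y\widetilde P(y)\le1$. Letting $N\to\infty$ and then $\eta\to0$ gives $T\to B+1$. This proves (5).

Integration by parts gives
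$$\Gamma_k=1+Bk\int_0^1(1-\varepsilon)^m(1+B\varepsilon)^{k-1}d\varepsilon .$$
When $k=n/r$, this is at most $1+Bk$ times the lower bound in (5).

The assertion for $\lambda<1$ follows from (3). For $\lambda>1$, inequality (5) gives
$$\liminf m^{-1}\log\mathcal M_r\ge\log(1-\varepsilon)+(\lambda/B)\log(1+B\varepsilon),$$
which is positive for small $\varepsilon>0$.

**Part (ii).** Put $J=\lfloor B\rfloor$. Form $\lfloor n/(3J)\rfloor$ groups, each with $J$ plaintiffs, $2J$ rivals and $J$ openings. There are $K\ge n/6$ openings in all, placed at distinct dates in $[0,\tau/2]$. Everyone enters at 0, nobody retires, and $c_{0l}=0$.

Each opening $l$ has its own plaintiff, whose weight is $B$ there and zero elsewhere. Careers lie in $\{0,1\}^K$. At an opening $l$ of their group, waiting rivals have weight $B$ if coordinate $l$ of their career is 1, and weight 1 otherwise. All other weights are zero.

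Under $Q$, let the coordinates be independent Bernoulli variables with means
$$\vartheta_l\in\Big\{\frac{1-\delta}{8J},\frac{1+\delta}{8J}\Big\},\qquad\delta=\sqrt{J/m}\le1 .$$
Give the $\vartheta_l$ independent uniform priors on these two values.

The outcomes before opening $l$ are independent of the $l$th coordinates, and their law does not involve $\vartheta_l$. They leave some number $R\in[J,2J]$ of rivals in the group. Given these outcomes, the plaintiff wins with probability
$$g_R(\vartheta_l)=E\,\psi\{\mathrm{Bin}(R,\vartheta_l)\},\qquad\psi(z)=\frac B{B+R+(B-1)z}.$$
The function $\psi$ is decreasing. Since $B\ge2$ and $R\le2B$,
$$\psi(0)-\psi(1)=\frac{B(B-1)}{(B+R)(2B-1+R)}\ge\frac1{24}.$$
For $\vartheta\le1/(4J)$, it follows that
$$-g_R'(\vartheta)\ge R(1-\vartheta)^{R-1}/24\ge J/48 .$$
The two values of $\vartheta_l$ thus give winning probabilities at least $\delta/192$ apart, in the same direction for every $R$. The same gap holds for the plaintiff's unconditional promotion probability.

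Fix the other parameters. The chi-square bound on Bernoulli divergences shows that the two laws of the reference sample have Kullback–Leibler divergence at most $2m\delta^2/(3J)=2/3$. By Pinsker's inequality, their total variation distance is below $0.6$. Any estimator of the winning probability, conditional or unconditional, therefore has Bayes absolute error at least
$$\frac12\cdot\frac\delta{192}\cdot0.4=\frac\delta{960}.$$

Summing over the $K$ plaintiffs proves the bound for $p_i^{\rm cap}(\tau)$. The plaintiff of opening $l$ has $\mu_i^{\rm cap}=(\tau-t_l)p_i^{\rm cap}(\tau)$, so the bound for restricted means follows.

Finally, let $\widetilde g_l$ be the conditional winning probability under $\widetilde P$, given the earlier outcomes. The chain rule and Pinsker's inequality give
$$E\,\mathrm{KL}(P\|\widetilde P)\ge2\sum_lE\{g_R(\vartheta_l)-\widetilde g_l\}^2 .$$
The prior average of the right side is at least $2K(\delta/960)^2$. Since $J\ge B/2$, this is at least a constant times $nB/m$. ∎

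### A.5. Proof of Theorem 5

**Part (i).** Condition on the reference careers, and reveal each decision one employee at a time in numerical order. At the step for employee $j$ in decision $l$, the conditional probability of promotion is $\pi_{jl}(\beta_0)$.

Let $M_j$ be the indicator that $j$ has not yet been promoted, divided by the running product of $1-\pi_{jl}(\beta_0)$. At each step only one $M_j$ can change, and its conditional mean is unchanged. For every set $\mathcal J$ of reference employees, $\prod_{j\in\mathcal J}M_j$ is therefore a martingale starting at 1. It is bounded by (f). Evaluating it at the end of the record gives
$$\Pr(\text{all members of }\mathcal J\text{ are retained}\mid\text{reference careers})=\kappa^{|\mathcal J|}.$$
These probabilities determine the joint law of the retention indicators. The indicators are thus independent Bernoulli($\kappa$) variables, independent of the reference careers. This proves (i).

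**Part (ii).** For any laws $P_1,P_2$ and any event $A$, data processing gives
$$P_1(A)\log\{1/P_2(A)\}\le\mathrm{KL}(P_1\|P_2)+\log2. \tag{10}$$
Put $\eta=C|\widehat\beta-\beta_0|=O_P(n^{-1/2})$, and work on the event $\eta\le1$. Let $P^\dagger$ be the simple replay that uses the retained careers and the fair rule at $\beta_0$.

*Step 1: retention at $\beta_0$.* In this case at least $\kappa m_0/2$ careers are retained with probability tending to one. Part (i) and Theorem 2 give
$$\mathrm{KL}(P\|P^\dagger)=O_P(1). \tag{11}$$
Under (d), Theorem 3 shows that the average errors of $P^\dagger$ are $O_P(n^{-1/2})$.

*Step 2: retention at $\widehat\beta$.* Write $-\log G_j=\sum_l\log(1+O_{jl})$, where $O_{jl}=\pi_{jl}/(1-\pi_{jl})$. Replacing $\beta_0$ by $\widehat\beta$ multiplies each $O_{jl}$ by a factor within $e^{\pm2\eta}$. By concavity of $z\mapsto\log(1+z)$, the same is true of $-\log G_j$.

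By (f), each retention probability lies in $[\kappa,1/2]$ at $\beta_0$ and changes by $O(\eta)$, uniformly in $j$. Given the record, the divergence of the retention law at $\widehat\beta$ from the one at $\beta_0$ is therefore $O(m_0\eta^2)=O_P(1)$.

Apply (10) conditionally on the record. It shows that any statistic of the record and the retention indicators that is $O_P(1)$ under retention at $\beta_0$ remains $O_P(1)$ under retention at $\widehat\beta$. Hence both conclusions of Step 1 persist.

*Step 3: replay at $\widehat\beta$.* Condition on the resampled careers and the earlier decisions. Let $q_i$ be the candidates' selection probabilities at $\beta_0$, and let $z_i\in[-\eta,\eta]$ be the changes in their log weights. The divergence contributed by this decision is
$$\log\Big\{1+\sum_iq_i(e^{z_i}-1)\Big\}-\sum_iq_iz_i\le\sum_iq_i(e^{z_i}-1-z_i)\le\eta^2\sum_iq_i .$$
There are at most $n$ promotions. The chain rule and data processing therefore give, at every horizon,
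$$\mathrm{KL}(P^\dagger\|\widehat P)\le n\eta^2=O_P(1). \tag{12}$$

If $\widehat P(\mathcal A_n)\to0$ in probability, then (10) and (12) give $P^\dagger(\mathcal A_n)\to0$ in probability. Then (10) and (11) give $P(\mathcal A_n)\to0$ in probability.

Under (d), apply (9) to $P^\dagger$ and $\widehat P$ with $\theta=n^{-1/2}$. By (12), their waiting probabilities differ on average by $O_P(n^{-1/2})$, uniformly in $t$. Their retirement probabilities are equal. Together with Step 2, this proves the bounds on both average errors. ∎

## References

Barton, R. R. and Schruben, L. W. (1993). Uniform and bootstrap resampling of empirical distributions. In *Proceedings of the 1993 Winter Simulation Conference* 503–508.

Blanc, G. (2023). Subsampling suffices for adaptive data analysis. arXiv:2302.08661.

Bobkov, S. G. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* **163** 1–28.

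Bollobás, B., Brightwell, G. and Sidorenko, A. (1999). Geometrical techniques for estimating numbers of linear extensions. *European J. Combin.* **20** 329–335.

Caron, F. and Doucet, A. (2012). Efficient Bayesian inference for generalized Bradley–Terry models. *J. Comput. Graph. Statist.* **21** 174–196.

Cox, D. R. (1972). Regression models and life-tables. *J. R. Stat. Soc. Ser. B* **34** 187–220.

Dempster, A. P. (1966). New methods for reasoning towards posterior distributions based on sample data. *Ann. Math. Statist.* **37** 355–374.

Gaffke, N. (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Math. Methods Statist.* **14** 451–467.

Karp, R. M., Vazirani, U. V. and Vazirani, V. V. (1990). An optimal algorithm for on-line bipartite matching. In *Proceedings of the 22nd ACM Symposium on Theory of Computing* 352–358.

Lee, J., Sundberg, J., Welle, P. and Wilder, B. (2026). Learning treatment effects during resource allocation via priority-queue randomization. arXiv:2605.25169.

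McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989* 148–188. Cambridge Univ. Press.

Meyer, M. (1986). Une caractérisation volumique de certains espaces normés de dimension finie. *Israel J. Math.* **55** 317–326.

Mourtada, J. and Gaïffas, S. (2022). An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *J. Mach. Learn. Res.* **23**.

Munro, E. (2025). Causal inference under interference through designed markets. arXiv:2504.07217.

Pan, Q. and Gastwirth, J. L. (2013a). Estimating restricted mean job tenures in semi-competing risk data compensating victims of discrimination. *Ann. Appl. Stat.* **7** 1474–1496.

Pan, Q. and Gastwirth, J. L. (2013b). The appropriateness of survival analysis for determining lost pay in discrimination cases: Application of the "Lost Chance" doctrine to *Alexander v. Milwaukee*. *Law, Probability and Risk* **12** 13–35.

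Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues* 297–331. Birkhäuser, Boston.

Rubin, D. B. (1981). The Bayesian bootstrap. *Ann. Statist.* **9** 130–134.

Saint-Raymond, J. (1981). Sur le volume des corps convexes symétriques. In *Séminaire d'Initiation à l'Analyse, 1980/1981*, Exp. 11. Univ. Paris VI.

Sarvet, A. L., Wanis, K. N., Young, J., Hernandez-Alejandro, R., Hernán, M. A. and Stensrud, M. J. (2020). Causal inference with limited resources: Proportionally-representative interventions. arXiv:2002.11846.

Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.* **23** 175–186.

Zilberstein, I., Anagnostides, I., Sollie, Z. W., Kilic, A. and Sandholm, T. (2026). Learning potentials for dynamic matching and application to heart transplantation. arXiv:2602.08878.
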